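\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PS}{\mathcal{P}_{S}}
\newcommand{\Lres}{L_{\mathrm{res}}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\ASCD}{\textsc{AsySCD}}
\newcommand{\nm}[1]{\|#1\|_{\E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Asynchronous Parallel\\
Stochastic Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two convergence theorems of Liu,
Wright, R\'e, Bittorf, and Sridhar for asynchronous stochastic coordinate
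descent. Every conclusion is obtained with its original constants, under weaker
steplength conditions. Without constraints, the length of the gradient's path
over one delay window satisfies an inequality that bounds it in terms of itself.
A stale gradient is therefore a current gradient with small relative error, and
the theorem follows. With separable constraints, the whole effect of delay is
collected in one inner product. This argument also extends the original
constrained rates from delays of order $n^{1/4}$ to delays of order $n^{1/2}$,
in dimension $n$.
\end{abstract}

\noindent\textbf{Keywords:} Coordinate Descent, Bounded Delays, Relative
Gradient Error

\section{Introduction}\label{sec:intro}

We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}\ f(x),\qquad
\Omega=\Omega_1\times\dots\times\Omega_n\subset\R^n,
\end{equation}
in which the $\Omega_i$ are closed intervals and $f$ is convex and smooth near
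$\Omega$. The choice $\Omega=\R^n$ is the unconstrained case.

The \ASCD{} method of \citet{Liu15} updates one random coordinate at a time,
using a gradient that may be up to $\tau$ steps old. Their paper has one theorem
for the unconstrained case and one for the constrained case. Each theorem has
three conclusions: a bound on the ratio of successive mean-square gradients or
steps, a linear rate under essential strong convexity, and a sublinear rate for
general convex $f$. We reprove all six.

The simplification comes from two observations. First, in the unconstrained case
there is no need to control the gradient from one step to the next. It is easier
to bound the total distance it travels over the last $\tau$ steps, because that
distance also bounds how much the gradients driving those steps can exceed the
current one. The unknown appears on both sides of one linear inequality, which
we solve (Lemma~\ref{lem:path}). Second, in the constrained case, applying
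convexity at both the stale and the current iterate leaves a single error term.
This gives one inequality that yields both monotonicity and progress toward the
solution set (Lemma~\ref{lem:rates}).

Section~\ref{sec:related} discusses earlier proofs and Section~\ref{sec:alg}
recalls the method. The theorems are stated in Sections~\ref{sec:unc}
and~\ref{sec:con} and proved in the appendices. Section~\ref{sec:ext} treats two
other delay models, and Section~\ref{sec:concl} concludes.

\subsection*{Notation and Assumption}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ is the standard basis,
and $\nabla_i f=\partial f/\partial x_i$.
\item For random vectors we write $\ip{u}{v}:=\E(u^Tv)$ and
$\nm{u}:=(\E\|u\|^2)^{1/2}$. This is an inner product with its norm, so the
Cauchy--Schwarz and triangle inequalities apply.
\item The solution set $S$ of \eqref{eq:problem} is assumed nonempty, and $f^*$
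is the optimal value. The projections onto $S$ and $\Omega$ are $\PS$ and $\PO$,
and $R_0:=\|x_0-\PS(x_0)\|$.
\item $f$ is \emph{essentially strongly convex} with parameter $l>0$ if
\begin{equation}\label{eq:esc}
f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac l2\|x-y\|^2
\quad\text{whenever } x,y\in\Omega,\ \PS(x)=\PS(y).
\end{equation}
\end{itemize}

\subsection*{Lipschitz Constants}
As in \citet{Liu15}, smoothness is measured along coordinate directions by
constants $\Lres\ge\Lmax>0$. Whenever $x$ and $x+te_i$ lie in $\Omega$,
\begin{align}
f(x+te_i)&\le f(x)+t\,\nabla_i f(x)+\frac{\Lmax}{2}t^2,\label{eq:Lmax}\\
\|\nabla f(x+te_i)-\nabla f(x)\|&\le \Lres|t|.\label{eq:Lres}
\end{align}

\section{Related Work}\label{sec:related}

\emph{Ratio arguments.} \citet{Liu15} first prove their ratio bounds by
induction and then use them to estimate each term caused by delay.
\citet{LiuWright15} carry this plan over to composite objectives and
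inconsistent reads. \citet{Peng19} carry it over to unbounded random delays, and
deduce from the ratio bounds a decrease proportional to the current mean-square
gradient. Our inequality \eqref{eq:decrease} has that form, but does not rest on
ratio bounds. In the constrained case we keep a short form of the induction of
\citet{Liu15}, together with their full update $\bar x_{j+1}$ and the geometric
sum $\theta$ of \citet{LiuWright15}.

\emph{Amortized arguments} pay for the error at one step with progress made at
other steps, usually through a potential that contains a weighted history of the
iteration \citep{ARock16,Sun17,Traore23}. \citet{Feyz23} organize such proofs
into general lemmas on sequences. The closest short analysis that we know is
that of \citet[Section~3]{Cheung21}, who already obtain linear speedup for
delays of order $\sqrt n\,\Lmax/\Lres$ on composite problems.
\citet{Mania17} simplify the analysis in another way, by treating asynchrony as
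noise. These works have their own steplength conditions and rate constants, and
do not aim at the ratio bounds. Our proofs need no history term in the
potential.

\emph{Standard tools} supply the remaining steps. Descent with relative gradient
errors, and the recursions that turn descent into rates, can be found in
\citet{Polyak87}. The potential in Appendix~\ref{app:con} is the one used by
\citet{Liu15}, and goes back to the serial analyses of \citet{Nesterov12} and
\citet{LuXiao15}. Using one inequality at two comparison points is familiar from
\citet{Beck09}. The triangle inequality for $\nm{\cdot}$ is used by
\citet{Carson26} within an amortized analysis of asynchronous linear solvers.

\section{Algorithm}\label{sec:alg}

Given $x_0\in\Omega$ and a steplength parameter $\gamma>0$, \ASCD{} generates
\begin{equation}\label{eq:alg}
x_{j+1}=\PO\Big(x_j-\frac{\gamma}{\Lmax}\nabla_{i(j)}f(x_{k(j)})\,e_{i(j)}\Big),
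\qquad j=0,1,2,\dots,
\end{equation}
where the read time satisfies $\max(0,j-\tau)\le k(j)\le j$ for a fixed integer
$\tau$. The coordinate $i(j)$ is uniform on $\{1,\dots,n\}$ and independent of
the \emph{history} $i(0),\dots,i(j-1)$, $k(0),\dots,k(j)$. \citet{Liu15} use
this independence whenever they average over $i(j)$ with $x_{k(j)}$ held fixed.
The read times may be deterministic or random, and may depend on earlier
coordinates. Each $x_j$ takes finitely many values, so all expectations below
are finite.

\section{Unconstrained Smooth Convex Case}\label{sec:unc}

Here $\Omega=\R^n$. As in the original theorem, the sublinear rate, and only
that rate, requires the following bound.

\begin{assumption}\label{ass:R}
For some constant $R$, every iterate satisfies $\|x_j-\PS(x_j)\|\le R$.
\end{assumption}

\begin{theorem}\label{thm:unc}
Let $\Omega=\R^n$ and $\rho>1$, and put
\begin{equation}\label{eq:psi}
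\psi:=1+\frac{2\tau\rho^\tau\Lres}{\sqrt n\,\Lmax}.
\end{equation}
Let $\gamma>0$ satisfy
\begin{equation}\label{eq:gamma}
\gamma\le\frac1\psi,\qquad
\gamma\le\frac{(\rho-1)\sqrt n\,\Lmax}{2\rho^{\tau+1}\Lres}.
\end{equation}
Then for every $j\ge0$,
\begin{equation}\label{eq:ratio}
\rho^{-1}\E\|\nabla f(x_j)\|^2\le\E\|\nabla f(x_{j+1})\|^2
\le\rho\,\E\|\nabla f(x_j)\|^2.
\end{equation}
Under \eqref{eq:esc},
\begin{equation}\label{eq:lin}
\E f(x_j)-f^*\le
\Big(1-\frac{2l\gamma}{n\Lmax}\Big(1-\frac\psi2\gamma\Big)\Big)^j(f(x_0)-f^*),
\end{equation}
and under Assumption~\ref{ass:R},
\begin{equation}\label{eq:sub}
\E f(x_j)-f^*\le
\frac{1}{(f(x_0)-f^*)^{-1}+j\gamma(1-\frac\psi2\gamma)/(n\Lmax R^2)}.
\end{equation}
\end{theorem}

This is Theorem~1 of \citet{Liu15} with its third steplength condition removed.
The original proof runs a separate induction for each half of \eqref{eq:ratio},
uses both halves to bound the delay term, and then uses monotonicity to pass
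from the stale iterate to the current one. Appendix~\ref{app:unc} replaces these
steps by the single estimate
\[
\nm{\nabla f(x_{k(j)})-\nabla f(x_j)}\le\delta\,\nm{\nabla f(x_j)},
\qquad \delta=\gamma(\psi-1)/2.
\]
It comes from a lemma in which $\rho$ does not appear. Both halves of
\eqref{eq:ratio} follow from it in one line, and neither is needed for the
rates.

The parameter choice of \citet{Liu15} gives their simplified rates.

\begin{corollary}\label{cor:unc}
Let $\tau+1\le\sqrt n\,\Lmax/(2e\Lres)$, and take
$\rho=1+2e\Lres/(\sqrt n\,\Lmax)$ and $\gamma=1/\psi$. Then $\E f(x_j)-f^*$ is
at most
\[
\Big(1-\frac{l}{2n\Lmax}\Big)^j(f(x_0)-f^*)
\qquad\text{and}\qquad
\frac{1}{(f(x_0)-f^*)^{-1}+j/(4n\Lmax R^2)}
\]
under \eqref{eq:esc} and Assumption~\ref{ass:R}, respectively.
\end{corollary}

Their high-probability estimates follow by Markov's inequality: once either
bound is at most $\epsilon\eta$, we have $f(x_j)-f^*\le\epsilon$ with
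probability at least $1-\eta$.

\section{Constrained Smooth Convex Case}\label{sec:con}

For general $\Omega$ in \eqref{eq:problem}, the ratio bound concerns the point
\begin{equation}\label{eq:xbar}
\bar x_{j+1}:=\PO\Big(x_j-\frac{\gamma}{\Lmax}\nabla f(x_{k(j)})\Big),
\end{equation}
which would result from updating all $n$ coordinates at step $j$.

\begin{theorem}\label{thm:con}
Let $n\ge5$, $\tau\ge1$, and $\rho>(1-2/\sqrt n)^{-1}$. With $\psi$ as in
\eqref{eq:psi}, let $\gamma>0$ satisfy
\begin{equation}\label{eq:gammac}
\gamma\le\frac1\psi,\qquad
\gamma\le\Big(1-\frac1\rho-\frac2{\sqrt n}\Big)
\frac{\sqrt n\,\Lmax}{4\Lres\tau\rho^\tau}.
\end{equation}
Then for every $j\ge1$,
\begin{equation}\label{eq:ratioc}
\E\|x_{j-1}-\bar x_j\|^2\le\rho\,\E\|x_j-\bar x_{j+1}\|^2.
\end{equation}
Under \eqref{eq:esc},
\begin{multline}\label{eq:linc}
\E\|x_j-\PS(x_j)\|^2+\frac{2\gamma}{\Lmax}(\E f(x_j)-f^*)\\
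\le\Big(1-\frac{l}{n(l+\gamma^{-1}\Lmax)}\Big)^j
\Big(R_0^2+\frac{2\gamma}{\Lmax}(f(x_0)-f^*)\Big),
\end{multline}
and for general convex $f$,
\begin{equation}\label{eq:subc}
\E f(x_j)-f^*\le\frac{n\big(R_0^2\Lmax+2\gamma(f(x_0)-f^*)\big)}{2\gamma(n+j)}.
\end{equation}
\end{theorem}

\citet[Section~5]{Liu15} state this theorem with $\psi$ replaced by the larger
number
\[
1+\frac{\Lres\tau\rho^\tau}{\sqrt n\,\Lmax}
\Big(2+\frac{\Lmax}{\sqrt n\,\Lres}+\frac{2\tau}{n}\Big),
\]
so every steplength that they allow is covered. After the ratio bound, their
proof establishes monotonicity separately and then estimates three further
terms, one of them through a double sum over the delay window. In
Appendix~\ref{app:con}, one application of Cauchy--Schwarz takes the place of
these four estimates.

The same argument gives the rates for longer delays.

\begin{corollary}\label{cor:con}
Let $\tau\le\sqrt n\,\Lmax/(6\Lres)$ and $\gamma=1/2$. Then $\E f(x_j)-f^*$ is
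at most
\[
\Big(1-\frac{l}{n(l+2\Lmax)}\Big)^j(\Lmax R_0^2+f(x_0)-f^*)
\qquad\text{and}\qquad
\frac{n(\Lmax R_0^2+f(x_0)-f^*)}{n+j}
\]
under \eqref{eq:esc} and for general convex $f$, respectively.
\end{corollary}

\citet{Liu15} prove these two bounds when
$\tau(\tau+1)\le\sqrt n\,\Lmax/(4e\Lres)$. The corollary shows that they hold,
with unchanged constants, at the order of delay reached by \citet{Cheung21}.
Markov's inequality again turns them into high-probability estimates.

\section{Extension}\label{sec:ext}

Theorem~\ref{thm:unc} remains true if $\nabla f(x_{k(j)})$ in \eqref{eq:alg} is
replaced by any vector $\hat g_j$ that is fixed before $i(j)$ is drawn and
satisfies
\[
\|\hat g_j-\nabla f(x_j)\|\le\Lres\sum_{d=\max(0,j-\tau)}^{j-1}\|x_{d+1}-x_d\|.
\]
Indeed, this implies \eqref{eq:stale}, which is all that the proof uses about
the stale gradient. One example is an inconsistent read, which misses an
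arbitrary subset of the last $\tau$ updates: restore them one at a time and
apply \eqref{eq:Lres}. Another is a read time $k(j,i)$ that depends on the
coordinate, so that $(\hat g_j)_i=\nabla_i f(x_{k(j,i)})$. In that case each
component of $\hat g_j-\nabla f(x_j)$ is bounded by the sum of the absolute
changes in that component of the gradient over the window, and the triangle
inequality and \eqref{eq:Lres} give the claim. In both examples $i(j)$ must
still be uniform given the history.

\section{Conclusion}\label{sec:concl}

Both convergence theorems for \ASCD{} reduce to one fact: in mean square, the
distance traveled during a delay window is at most a fixed multiple of the
current gradient or step. With that fact in hand, the serial arguments apply one
step at a time and give the original constants.

\appendix

\section{Proofs for Unconstrained Case}\label{app:unc}

We begin with notation and basic estimates, valid for every $\Omega$ in
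\eqref{eq:problem}. Multiplying $f$, $l$, $\Lmax$, and $\Lres$ by a common
positive factor changes neither the iterates nor the statements, so
\emph{we assume from now on that $\Lmax=\gamma$}. Put
\begin{gather*}
F_j:=\E f(x_j)-f^*,\qquad g_j:=\nabla f(x_j),\qquad
\Delta_j:=x_j-\bar x_{j+1},\qquad
a:=\frac{\gamma\Lres}{\sqrt n\,\Lmax}=\frac{\Lres}{\sqrt n},\\
W_j:=\{d\ge0:\ j-\tau\le d<j\},\qquad w_j:=\sum_{d\in W_j}\nm{\Delta_d}.
\end{gather*}
Since $\Omega$ is a product, $x_{j+1}=x_j-(\Delta_j)_{i(j)}e_{i(j)}$, and
$\Delta_j$ is determined by the history. Averaging over $i(j)$ and using
\eqref{eq:Lmax} and \eqref{eq:Lres}, we get
\begin{gather}
n(F_{j+1}-F_j)\le-\ip{g_j}{\Delta_j}+\frac\gamma2\nm{\Delta_j}^2,
\label{eq:descent}\\
\nm{x_{j+1}-x_j}=\nm{\Delta_j}/\sqrt n,\qquad
\nm{g_{j+1}-g_j}\le a\nm{\Delta_j}.\label{eq:step}
\end{gather}
For any index $k\in W_j\cup\{j\}$, random or not, we have
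$\|g_k-g_j\|\le\sum_{d\in W_j}\|g_{d+1}-g_d\|$, and likewise for $x$. Hence
\begin{equation}\label{eq:window}
\nm{x_k-x_j}\le w_j/\sqrt n,\qquad \nm{g_k-g_j}\le aw_j.
\end{equation}

In the rest of this appendix $\Omega=\R^n$. Then $\Delta_j=g_{k(j)}$, so
\begin{equation}\label{eq:stale}
\nm{\Delta_j-g_j}\le aw_j.
\end{equation}

\begin{lemma}\label{lem:path}
If $\delta\ge0$ and $a\tau(1+\delta)^2\le\delta$, then
$aw_j\le\delta\nm{g_j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Assume the claim for all indices less than $j$. For $d\in W_j$, we use
\eqref{eq:stale}, the claim at $d$, and \eqref{eq:window} in turn:
\[
\nm{\Delta_d}\le\nm{g_d}+aw_d\le(1+\delta)\nm{g_d}
\le(1+\delta)(\nm{g_j}+aw_j).
\]
There are at most $\tau$ such $d$. Summing gives
$aw_j\le\frac{\delta}{1+\delta}(\nm{g_j}+aw_j)$, which rearranges to the claim
at $j$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:unc})]
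Put
\begin{equation}\label{eq:params}
\delta:=a\tau\rho^\tau,\quad \kappa:=\frac{1-\rho^{-1}}2,
\qquad\text{so that}\qquad
\rho^{-1/2}\le1-\kappa,\quad 1+\kappa\le\rho^{1/2}.
\end{equation}
(The first inequality is the arithmetic--geometric mean inequality, and it
implies the second.) The conditions \eqref{eq:gamma} say that
$\gamma\psi=\gamma+2\delta\le1$ and $a\rho^\tau\le\kappa$. Thus
$1+\delta\le1+\tau\kappa\le(1+\kappa)^\tau\le\rho^{\tau/2}$, and
Lemma~\ref{lem:path} applies. By \eqref{eq:stale},
\[
\Delta_j=g_j+r_j\qquad\text{with}\qquad\nm{r_j}\le\delta\nm{g_j}.
\]
Now \eqref{eq:step} gives
$\nm{g_{j+1}-g_j}\le a(1+\delta)\nm{g_j}\le\kappa\nm{g_j}$, which by
\eqref{eq:params} proves both halves of \eqref{eq:ratio}.

Next, substitute $\Delta_j=g_j+r_j$ into \eqref{eq:descent}. Since
$\gamma\le1$ and $\delta\le1$, we have
$(1-\gamma)\delta+\gamma\delta^2/2\le\delta$, so
\[
n(F_j-F_{j+1})
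\ge\Big(1-\frac\gamma2\Big)\nm{g_j}^2+(1-\gamma)\ip{g_j}{r_j}
-\frac\gamma2\nm{r_j}^2
\ge\Big(1-\frac\gamma2-\delta\Big)\nm{g_j}^2.
\]
That is,
\begin{equation}\label{eq:decrease}
F_{j+1}\le F_j-c\nm{g_j}^2,\qquad c:=\frac1n\Big(1-\frac\psi2\gamma\Big)>0.
\end{equation}

The rest is the usual serial argument. Once some $F_j$ vanishes, so do all later
ones, and we need only consider positive terms. Let $s=\|x_j-\PS(x_j)\|$. Under
\eqref{eq:esc}, taken at $x=\PS(x_j)$ and $y=x_j$,
\[
f(x_j)-f^*\le s\|g_j\|-\frac l2s^2\le\frac{\|g_j\|^2}{2l}.
\]
Hence $F_{j+1}\le(1-2lc)F_j$, which gives \eqref{eq:lin}. Under
Assumption~\ref{ass:R}, convexity gives $f(x_j)-f^*\le R\|g_j\|$, so
$F_{j+1}\le F_j\le R\nm{g_j}$. Then \eqref{eq:decrease} yields
$F_{j+1}\le F_j-cF_jF_{j+1}/R^2$, or $1/F_{j+1}\ge1/F_j+c/R^2$. Summing gives
\eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:unc})]
We have $\rho^{\tau+1}\le e^{(\rho-1)(\tau+1)}\le e$, and so $\psi\le2$. The
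second bound in \eqref{eq:gamma} equals $e/\rho^{\tau+1}\ge1$. Thus
$\gamma=1/\psi$ is admissible, and
$\gamma(1-\psi\gamma/2)=1/(2\psi)\ge1/4$.
\end{proof}

\section{Proofs for Constrained Case}\label{app:con}

We keep the normalization $\Lmax=\gamma$, the notation of
Appendix~\ref{app:unc}, and the estimates
\eqref{eq:descent}--\eqref{eq:window}. The vector
$x-\PO(x-g)=g+(I-\PO)(x-g)$ is a nonexpansive function of $g$ for fixed $x$, and
of $x$ for fixed $g$, because $\PO$ and $I-\PO$ are nonexpansive. Therefore
\begin{equation}\label{eq:lip}
\nm{\Delta_j-\Delta_d}\le\nm{x_j-x_d}+\nm{g_{k(j)}-g_{k(d)}}
\qquad\text{for all } j,d\ge0.
\end{equation}

\begin{lemma}\label{lem:rates}
Let $\theta\ge0$ satisfy $\gamma+2a\theta(1+\theta/\sqrt n)\le1$, and suppose
that $w_j\le\theta\nm{\Delta_j}$ for all $j$. Then \eqref{eq:subc} holds, and so
does \eqref{eq:linc} under \eqref{eq:esc}.
\end{lemma}

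\begin{proof}
Fix $j$, write $k=k(j)$ and $\bar x=\bar x_{j+1}$, and let $z\in\Omega$ be any
function of $x_j$. Averaging over $i(j)$ gives
\[
n\big(\nm{x_{j+1}-z}^2-\nm{x_j-z}^2\big)
=\nm{\bar x-z}^2-\nm{x_j-z}^2
=2\ip{\Delta_j}{z-\bar x}-\nm{\Delta_j}^2.
\]
Since $\bar x=\PO(x_j-g_k)$, we have
$\ip{\Delta_j}{z-\bar x}\le\ip{g_k}{z-\bar x}$. Adding twice
\eqref{eq:descent}, we obtain
\[
n\big(\nm{x_{j+1}-z}^2+2F_{j+1}-\nm{x_j-z}^2-2F_j\big)
\le2T-(1-\gamma)\nm{\Delta_j}^2,
\]
where
\begin{align*}
T&:=\ip{g_k}{z-\bar x}+\ip{g_j}{\bar x-x_j}\\
&\phantom{:}=\ip{g_k}{z-x_k}+\ip{g_j}{x_k-x_j}+\ip{g_j-g_k}{\bar x-x_k}.
\end{align*}
By convexity, the first two terms in the last line are at most
$\E(f(z)-f(x_k))$ and $\E(f(x_k)-f(x_j))$. By Cauchy--Schwarz and
\eqref{eq:window}, the third is at most
\[
aw_j\Big(\nm{\Delta_j}+\frac{w_j}{\sqrt n}\Big)
\le a\theta\Big(1+\frac\theta{\sqrt n}\Big)\nm{\Delta_j}^2
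\le\frac{1-\gamma}2\nm{\Delta_j}^2.
\]
We are left with an inequality that does not involve the delay:
\begin{equation}\label{eq:three}
\nm{x_{j+1}-z}^2+2F_{j+1}\le\nm{x_j-z}^2+2F_j-\frac2n\E\big(f(x_j)-f(z)\big).
\end{equation}

Taking $z=x_j$ in \eqref{eq:three} shows that $F_{j+1}\le F_j$. Taking
$z=\PS(x_j)$ shows that $V_j:=\nm{x_j-\PS(x_j)}^2+2F_j$ satisfies
$V_{j+1}\le V_j-\frac2nF_j$. Together these give
$2F_j\le V_j\le V_0-\frac{2j}nF_j$, which is \eqref{eq:subc}.

Under \eqref{eq:esc}, take $x=x_j$ and $y=\PS(x_j)$. Optimality of $y$ gives
$\nabla f(y)^T(x-y)\ge0$, so $l\nm{x_j-\PS(x_j)}^2\le2F_j$. Hence
$lV_j\le2(l+1)F_j$ and $V_{j+1}\le\big(1-\frac{l}{n(l+1)}\big)V_j$, which gives
\eqref{eq:linc}.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:con})]
With $\delta$ and $\kappa$ as in \eqref{eq:params}, the conditions
\eqref{eq:gammac} say that $\gamma+2\delta\le1$ and
$n^{-1/2}+2\delta\le\kappa$. Put
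$\theta:=\sum_{t=1}^\tau\rho^{t/2}\le\tau\rho^{\tau/2}$. Since $\tau\ge1$, we
have $a(\theta+1)\le2\delta$.

Suppose that $\nm{\Delta_d}\le\rho^{1/2}\nm{\Delta_{d+1}}$ for all $d<j$, which
is vacuous for $j=0$. Then $w_j\le\theta\nm{\Delta_j}$. Both $k(j)$ and $k(j+1)$
lie between $j-\tau$ and $j+1$, so telescoping as in \eqref{eq:window} gives
$\nm{g_{k(j+1)}-g_{k(j)}}\le a(w_j+\nm{\Delta_j})$. By \eqref{eq:lip} and
\eqref{eq:step},
\[
\nm{\Delta_{j+1}-\Delta_j}\le\big(n^{-1/2}+a(\theta+1)\big)\nm{\Delta_j}
\le\kappa\nm{\Delta_j}.
\]
So $\nm{\Delta_{j+1}}\ge\rho^{-1/2}\nm{\Delta_j}$ by \eqref{eq:params}. This
proves \eqref{eq:ratioc} and $w_j\le\theta\nm{\Delta_j}$ for all $j$.

Finally, $n^{-1/2}\le\kappa\le1-\rho^{-1/2}$ gives
$1+\theta/\sqrt n\le1+(1-\rho^{-1/2})\theta=\rho^{\tau/2}$. Thus
$a\theta(1+\theta/\sqrt n)\le\delta$, and Lemma~\ref{lem:rates} yields both
rates.
\end{proof}

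\begin{proof}[Proof (Corollary~\ref{cor:con})]
Here $a\tau\le1/12$ and $\tau/\sqrt n\le1/6$. We show that
$w_j\le2\tau\nm{\Delta_j}$ by the argument of Lemma~\ref{lem:path}. Assume this
for all indices less than $j$, and let $d\in W_j$. Telescoping gives
$\nm{g_{k(j)}-g_d}\le aw_j$ and
$\nm{g_d-g_{k(d)}}\le aw_d\le2a\tau\nm{\Delta_d}$. So by \eqref{eq:lip} and
\eqref{eq:window},
\[
\nm{\Delta_d}\le\nm{\Delta_j}+(n^{-1/2}+a)w_j+2a\tau\nm{\Delta_d}.
\]
Summing over $d\in W_j$ gives
$w_j\le\tau\nm{\Delta_j}+(\tau/\sqrt n+3a\tau)w_j
\le\tau\nm{\Delta_j}+w_j/2$, as required. Lemma~\ref{lem:rates} now applies with
$\theta=2\tau$, because
$\gamma+2a\theta(1+\theta/\sqrt n)\le\frac12+\frac13\cdot\frac43<1$. Setting
$\gamma=1/2$ in \eqref{eq:linc} and \eqref{eq:subc} gives the two bounds.
\end{proof}

\end{document}
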